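# The Sharir-Welzl Algorithm Needs an Almost Linear Seed on Abstract LP-type Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sharir-Welzl algorithm has subexponential expected running time when its choices are truly random. We study what happens when they come from a pseudorandom generator. For every large $d$ and every generator with a seed of at most $cd/\log d$ bits, where $c>0$ is a constant, we construct an artificial LP-type problem, depending on the generator, together with an initial basis. The problem is basis-regular and nondegenerate, and it has dimension $d$ and $2d$ constraints. With true randomness the expected number of basis changes is at most $d$. With the generator, *every* seed leads to more than $2^{d/4}$ basis changes. A counting argument shows that the seed length in this result is optimal up to a factor $O(\log d)$, and that the result does not extend to nondegenerate linear programs.

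## 1 Introduction

The randomized algorithm of Sharir and Welzl [SW92], also known as Random-Facet, solves optimization problems satisfying a few axioms abstracted from linear programming. In dimension $d$ and with $2d$ constraints it makes an expected number of $\exp(O(\sqrt{d\log d}))$ basis changes [MSW96]. Kalai [Kal92] independently found a closely related algorithm. Matoušek [Mat92] showed that the axioms allow problems requiring $\exp(\Omega(\sqrt d))$ expected basis changes. The algorithm has since been analyzed and improved on cubes [Gär02, HZ26], and superpolynomial lower bounds have been proved for actual linear programs [FHZ14].

These results assume an ideal source of randomness. In simulations of a variant of the algorithm, Matoušek noticed that poor generators seemed to shift the mean running time, by up to about ten percent. At the end of [Mat92] he asks whether the quality of a generator, limited by its word length, bounds the accuracy with which the expectation can be measured, regardless of the number of repetitions.

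We show that in the worst case over the abstract framework the answer is yes, and that the error can be exponential. Given any generator with a seed of at most $cd/\log d$ bits, we construct a nondegenerate problem on which the true expectation is at most $d$, while every seed gives more than $2^{d/4}$ basis changes (Theorem 5.2). Nothing is assumed about the generator except the number of its seeds. In particular, the subexponential upper bound is lost, and restarting from the initial basis with other seeds does not restore it.

Defeating a single seed is easy. The algorithm is then deterministic, and one can adapt a cube in the style of Klee and Minty [KM72] to its choices. This spoils the average over the seeds, but it says nothing about a typical seed. Our task is to defeat $2^{\Omega(d/\log d)}$ seeds with one problem. The upper bound of [MSW96] shows that this cannot be done for all sequences of choices.

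Pseudorandom choices have been studied for other algorithms. Karloff and Raghavan [KR93] showed that a linear congruential generator can slow down Quicksort, and that a suitable generator with a logarithmic seed preserves its expected running time. Mulmuley [Mul96] proved that $O(\log n)$ random bits suffice for many randomized incremental algorithms in fixed dimension.

For our question, the closest results we know are query lower bounds. They apply because running all seeds in parallel is a deterministic algorithm. Baligács, Disser and Mosis [BDM26] recently proved a bound of $d^{\Omega(\log d)}$ for acyclic unique sink orientations. This gives a quasipolynomial lower bound for all seeds when the seed length is a small multiple of $\log^2 d$. Gärtner's exponential bound for deterministic algorithms [Gär95] concerns a wider class of problems, to which the analysis of [MSW96] does not apply.

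Section 2 describes the algorithm. Sections 3 and 4 prepare the construction, which is carried out in Section 5. Section 6 shows that a seed of $2d+O(\log d)$ bits suffices for all nondegenerate problems of this size, and that $O(\log d)$ bits suffice for those that are linear programs.

## 2 The Sharir-Welzl algorithm with a generator

Logarithms are binary, and $d$ is assumed to be sufficiently large. We write $G+h$ for $G\cup\{h\}$ and $G-h$ for $G\setminus\{h\}$.

We use the framework of [SW92] in the form given in [Mat92]. Let $H$ be a finite set of *constraints*, and let $w$ map the subsets of $H$ to a linearly ordered set with least element $-\infty$. All other values are called finite. A set is a *basis* if all its proper subsets have smaller value. A *basis for* $G$ is a basis $B\subseteq G$ with $w(B)=w(G)$. A constraint $h$ *violates* $G$ if $w(G+h)>w(G)$.

The pair $(H,w)$ is a *basis-regular LP-type problem of dimension* $d$ if the following hold.

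1. If $G\subseteq G'$, then $w(G)\le w(G')$.
2. If $G\subseteq G'$ have the same finite value, then every constraint violating $G'$ violates $G$.
3. Every basis of finite value has exactly $d$ elements.

It is *nondegenerate* if every set $G$ of finite value has only one basis, denoted by $\mathrm{basis}(G)$.

The algorithm receives a set $G$ and a basis $B\subseteq G$ of finite value.

```
function LpType(G, B);
    if G = B then return B;
    choose a random h in G \ B;
    B' := LpType(G - h, B);
    if h violates B' then return LpType(G, basis(B' + h))
    else return B';
```

Each evaluation of $\mathrm{basis}(B'+h)$ is a *basis change*, in which $h$ *enters*. We need the following case of the known upper bound.

**Theorem 2.1** [MSW96] *For a basis-regular LP-type problem of dimension $d$ with at most $2d$ constraints, the expected number of basis changes in any call of* `LpType` *is at most $M(d)=\exp(O(\sqrt{d\log d}))$.* □

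We work with the iterative description of the algorithm, as in [FHZ14]. A *state* consists of a basis $B$ and a *stack*. The stack lists the elements of $H\setminus B$ in the order in which the pending calls removed them, with the first one at the top. In one step, the lowest violating constraint $h$ in the stack enters, giving a new basis $B'$. The part of the stack above $h$ is kept, and the other elements of $H\setminus B'$ are placed below it in a new random order.

A *rule* is a deterministic replacement for the random choices. It selects the initial order, and it selects each new order as an arbitrary function of the earlier states and the new basis. A problem, an initial basis and a rule determine a sequence of states, the *run* of the rule.

A *generator with seed length* $s$ is any map from $\{0,1\}^s$ to sequences of numbers. Fix any method of converting these numbers into choices of constraints, provided that it learns about the problem only through the operations of the algorithm. Then every seed defines a rule. So it is enough to deal with an arbitrary family of $2^s$ rules.

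## 3 A class of abstract problems

Let $|H|=2d$ and $m=\lfloor 0.3d\rfloor$. We divide $H$ into a set $K$ of $d$ *main* constraints, a set $F=\{f_1,\dots,f_m\}$ of *fillers*, and $d-m$ idle constraints, which never affect a value. The *gap* of a set $G\subseteq H$ is $K\setminus G$.

A *block* consists of an interval
$$[P,W]=\{A;\ P\subseteq A\subseteq W\},\qquad P\subseteq W\subseteq K,$$
and a *test*. The test is a decision tree that asks questions "is $e\in G$?" about distinct elements $e\in F\cup(W\setminus P)$. It continues until it has received $|W|$ positive answers or has nothing left to ask.

A block is a *relay* if its test asks about $f_1,\dots,f_m$ in this order, and then about the elements of $W\setminus P$ in some fixed order. A relay with $P=W$ is a *plain* block.

A *scheme* is a sequence of blocks whose intervals partition $2^K$, such that whenever $A\subseteq A'$, the set $A'$ lies in the block of $A$ or in an earlier one. Such ordered partitions are essentially nonpure shellings [BW96]. For the connection between interval partitions and LP-type problems, see [GW01].

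A scheme defines a value function. If $|G\cap(K\cup F)|<d$, we put $w(G)=-\infty$. Otherwise let the gap of $G$ lie in the $i$th block $[P,W]$. Then $G$ contains at least $|W|$ elements of $F\cup(W\setminus P)$, so the test receives $|W|$ positive answers. We let $w(G)$ be the pair consisting of $i$ and the string of answers. Pairs and strings are compared lexicographically, with "no" smaller than "yes".

**Lemma 3.1** *Every scheme defines a nondegenerate basis-regular LP-type problem of dimension $d$. Let $G$ have finite value and gap in $[P,W]$. Its basis consists of $K\setminus W$ and the elements with positive answers. Its violators are the elements of $P$ and those with negative answers.*

**Proof:** Call these two sets $\beta(G)$ and $V(G)$. Both are determined by $w(G)$, and $|\beta(G)|=d$. Enlarging $G$ cannot move its gap to an earlier block. If the block stays the same, the first answer that changes goes from "no" to "yes". This proves monotonicity.

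By the definition of $w$, we have $w(G')=w(G)$ if and only if $\beta(G)\subseteq G'\subseteq H\setminus V(G)$. The remaining assertions follow. □

Fix an $m$-element set $W_0\subseteq K$. All runs start from $B_0=(K\setminus W_0)\cup F$, which will be a basis in all our schemes. Note that a stack always contains exactly $m$ elements of $K\cup F$.

**An easy example.** Suppose that all blocks are plain. Then every basis in a run has the form $(K\setminus A)\cup\{f_1,\dots,f_{|A|}\}$, and its violators are the elements of $A$. Each step removes one element from the gap, so every run has $m$ basis changes. With true randomness, the gaps form a uniformly random maximal chain of subsets of $W_0$, by symmetry.

We will modify this example step by step. Two observations let us keep track of the runs.

**Lemma 3.2** (i) *Suppose that the gaps of the first $k$ bases in the run of a rule lie in blocks that also occur in a second scheme. Then the first $k$ states are the same for both schemes.*

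(ii) *Let $h$ be in the stack of some state. Let $G$ be obtained from $H$ by deleting $h$ and everything above it. Then the run reaches $\mathrm{basis}(G)$ with this part of the stack unchanged.*

**Proof:** The violators of a basis $B$ are determined by the block of its gap. The gaps of $B+h$ and $\mathrm{basis}(B+h)$ lie in one block, and this block determines the new basis. So (i) follows by induction.

In (ii), the elements below $h$ are the nonbasic elements of $G$. Only these enter, until none of them is a violator. At that moment the current basis is the basis for $G$. □

A family of subsets of $K$ is a *down-set* if it is closed under taking subsets, and an *up-set* if it is closed under taking supersets. A down-set $\Delta$ is *free* in a scheme if its members form plain blocks and these blocks come last. A rule *arrives* at $\Delta$ in the first state of its run whose gap belongs to $\Delta$.

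If $\Delta$ is free and $\mathcal U$ is an up-set, we may move the members of $\Delta\cap\mathcal U$ to the front of $\Delta$, in any order in which supersets precede subsets. We say that these sets are *retired*. No run changes, and $\Delta\setminus\mathcal U$ is free afterwards. We may also *merge* consecutive plain blocks that form an interval into one block. This again gives a scheme, although runs may change.

## 4 Three lemmas on set systems

Let $\mu$ be the uniform probability measure on $2^K$. For a family $\mathcal A\subseteq 2^K$ and a set $T\subseteq K$, put
$$\mathcal A/T=\{Z\subseteq K;\ Z\cup T\in\mathcal A\},\qquad \overline{\mathcal A}=2^K\setminus\mathcal A .$$
Thus $\mu(\mathcal A/T)=2^{|T|}\mu\{Z\in\mathcal A;\ T\subseteq Z\}$. A family is *supported on* $Y$ if the membership of $Z$ depends only on $Z\cap Y$. We use the Harris-Kleitman inequality [Kle66]: any two down-sets satisfy $\mu(\mathcal A\cap\mathcal B)\ge\mu(\mathcal A)\mu(\mathcal B)$.

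The first lemma finds a large set all of whose subsets extend to many members of a given down-set. The argument is of the dependent random choice type [FS11].

**Lemma 4.1** *Let $\mathcal D$ be a down-set with $\mu(\mathcal D)\ge 2^{-d/1000}$, and let $W\subseteq K$ have $m$ elements. There is an $m$-element set $X\subseteq K\setminus W$ such that $\mu(\mathcal D/T)\ge d^{-|T|}\mu(\mathcal D)$ for all $T\subseteq X$.*

**Proof:** Choose $Z\in\mathcal D$ uniformly at random. A set $T$ for which the inequality fails is nonempty, and it is contained in $Z$ with probability less than $(2d)^{-|T|}$. Hence $Z$ contains such a set with probability at most $(1+\frac1{2d})^d-1<2/3$.

Under $\mu$, the mean of $|Z\setminus W|$ is at least $0.35d$. By Hoeffding's inequality, the sets with $|Z\setminus W|<m$ have measure at most $e^{-d/200}\le\mu(\mathcal D)/3$. So some $Z\in\mathcal D$ avoids both events, and we choose $X\subseteq Z\setminus W$. □

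The next two lemmas decide where to cut the stacks of the rules. A *list* is a sequence of distinct elements of a set $Y\subseteq K$. A *prefix* of a list is the unordered set of its first $t$ elements, for some $t\ge0$. For an up-set $\mathcal U$, let
$$\mathcal U^+=\{Z;\ Z+h\in\mathcal U\text{ for some }h\in K\}.$$
This is an up-set containing $\mathcal U$, and it is supported on $Y$ whenever $\mathcal U$ is. The closure process below resembles those used in monotone circuit lower bounds, in particular Rossman's [Ros14].

**Lemma 4.2** *Let $b\ge1$, and let $N$ lists of length at least $2(b+5+\log N)$ be given. There is an up-set $\mathcal U$ supported on $Y$, with $\mu(\mathcal U^+)\le2^{-b}$, that contains a prefix of every list and has the following property. Let $T_\sigma$ be the shortest prefix of the list $\sigma$ in $\mathcal U$, let $h_\sigma$ be its last element, and let $N_\sigma$ be the number of lists $\tau$ with $T_\tau=T_\sigma$. Then*
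$$b\le|T_\sigma|\le 4b+28+4\log\frac N{N_\sigma},\qquad \mu\big(\overline{\mathcal U}/(T_\sigma-h_\sigma)\big)\ge d^{-2|T_\sigma|}.$$

**Proof:** For a set $T$ that is a prefix of $n(T)\ge1$ lists, put
$$\theta(T)=2^{-b-5-|T|/2}\left(\frac{n(T)}N+d^{-|T|}\right).$$
Start with $\mathcal U=\emptyset$. As long as there is a prefix $T\notin\mathcal U$ with $\mu\{Z\notin\mathcal U;\ T\subseteq Z\}\le\theta(T)$, add all supersets of $T$ to $\mathcal U$.

Let $Z\notin\mathcal U$ and $Z+h\in\mathcal U$. Then $Z+h$ was added because of some prefix $T$, and necessarily $h\in T$. So every set added because of $T$ accounts for at most $|T|+1$ members of $\mathcal U^+$, including itself. The expression in parentheses sums to at most 2 over the prefixes of any one size. Therefore
$$\mu(\mathcal U^+)\le\sum_T(|T|+1)\theta(T)\le2^{-b-4}\sum_{t\ge0}(t+1)2^{-t/2}<2^{-b}.$$

When the process ends, every prefix $T\notin\mathcal U$ satisfies $2^{-|T|}>\theta(T)$, and hence
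$$|T|<2\left(b+5+\log\frac N{n(T)}\right).\tag{1}$$
Thus $T_\sigma$ exists. Put $t=|T_\sigma|$. From $2^{-t}\le\mu(\mathcal U)$ we get $t\ge b$.

Among the $N_\sigma$ lists $\tau$ with $T_\tau=T_\sigma$, at least $N_\sigma/t$ have the same last element $h$. Applying (1) to $T_\sigma-h$ gives
$$t<2b+11+2\log(N/N_\sigma)+2\log t.$$
Since $2\log t\le t/2+3$, the upper bound on $t$ follows. Finally,
$$\mu\big(\overline{\mathcal U}/(T_\sigma-h_\sigma)\big)>2^{t-1}\theta(T_\sigma-h_\sigma)\ge2^{-b-5}d^{1-t}\ge d^{-2t}.\qquad\square$$

We must also separate lists that agree for a long time. This is done by cutting them at two different depths.

**Lemma 4.3** *Let $b\ge32$, and let $N\ge2$ lists of length at least $29b+4\log N$ be given. There are up-sets $\emptyset=\mathcal U_0\subseteq\mathcal U_1\subseteq\mathcal U_2\subseteq\mathcal V$ supported on $Y$, with $\mu(\mathcal V)\le2^{-b}$, and for every list $\sigma$ a round $r=r_\sigma\in\{1,2\}$ and a prefix $T_\sigma$ with last element $h_\sigma$, such that:*

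(a) *$T_\sigma\in\mathcal U_r$ and $T_\sigma-h_\sigma\in\mathcal V$.*

(b) *The number $N_\sigma$ of lists with the same pair $(r_\sigma,T_\sigma)$ is at most $2N/3$, and $b\le|T_\sigma|\le29b+4\log(N/N_\sigma)$.*

(c) *$\mu(\overline{\mathcal U_{r-1}}/T_\sigma)\ge1/2$ and $\mu\big(\overline{\mathcal U_r}/(T_\sigma-h_\sigma)\big)\ge d^{-2|T_\sigma|}$.*

**Proof:** Apply Lemma 4.2 with parameter $b+1$, obtaining $\mathcal U$. If no set is selected for more than half of the lists, put all lists in round 1, and take $\mathcal U_1=\mathcal U_2=\mathcal U$ and $\mathcal V=\mathcal U^+$.

Otherwise some set $T^*$ is selected for more than half of them, and $|T^*|\le 4b+36\le6b$. Put $\lfloor N/2\rfloor$ of these lists in round 2, with prefix $T^*$. Put the remaining $\lceil N/2\rceil\le2N/3$ lists in round 1. Obtain their prefixes and $\mathcal U_1$ from Lemma 4.2 with parameter $7b$. Let
$$\mathcal U_2=\mathcal U_1\cup\{Z;\ T^*\subseteq Z\},\qquad\mathcal V=\mathcal U^+\cup\mathcal U_1^+ .$$

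Only (c) for round 2 needs an argument. We have $\mu(\mathcal U_1/T^*)\le2^{6b}2^{-7b}\le1/2$. Half of the sets in $\overline{\mathcal U_1}/T^*$ avoid $h_\sigma$, and these belong to $\overline{\mathcal U_2}/(T^*-h_\sigma)$. So the latter family has measure at least $1/4$. □

## 5 An example that is slow for all seeds

The plan is to lead every rule into a block of its own, where it is trapped for a long time.

Suppose that the lower parts of the stacks of a group of rules use main constraints from a common set $Y$. We cut the stacks by Lemma 4.3, which divides the group into smaller classes. A relay then gives each class a new set $Y_j$, from which it must rebuild the lower parts of its stacks, and we continue recursively. Each class uses up only a small measure of gaps, proportional to its size, so there is room for the classes treated later.

The following lemma is the inductive statement. The up-set $\mathcal T$ confines the changes that may be made, and $y$ measures the cost incurred so far.

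**Lemma 5.1** *Consider a scheme with a free down-set $\Delta$, an up-set $\mathcal T$, sets $Y\subseteq W\subseteq K$ with $|W|=m$, and a family of $N\ge1$ rules. Let $y\ge0$ and $b\ge32$ satisfy*
$$y+116b+8000\log N\le\frac d{1000\log d}.\tag{2}$$
*Suppose that every rule $\sigma$ in the family has a set $D_\sigma\subseteq W\setminus Y$, with $D_\sigma\in\mathcal T$ and $|D_\sigma|\le y$, such that:*

(A) *When $\sigma$ arrives at $\Delta$, its stack contains at most $y$ fillers. The main constraints in the stack, read from the top, are the elements of $D_\sigma$ followed by elements of $Y$.*

(B) *$\mu(\Delta/(D_\sigma\cup T))\ge d^{-y-|T|}$ for every $T\subseteq Y$.*

*Then there is an up-set $\mathcal V$ supported on $Y$, with $\mu(\mathcal V)\le2^{-b}$, and the scheme can be changed within $\Delta$ so that $\Delta^*=\Delta\setminus(\mathcal T\cap\mathcal V)$ is free and every rule of the family visits more than $2^{d/4}$ bases before arriving at $\Delta^*$.*

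*If $N\ge2$, the subsets of $W$ in $\Delta$ remain plain blocks, with at most $N$ exceptions, each of size between $b$ and $d/1000$.*

**Proof:** The *list* of $\sigma$ consists of the elements of $Y$ in its stack on arrival, read from the top. Its length is at least $m-2y\ge0.29d$. We use induction on $N$.

**One rule.** Let $B$ be the basis on arrival and $A$ its gap. Let $T$ consist of the first $\lceil b\rceil$ elements of the list, and put
$$P=D_\sigma\cup T,\qquad \mathcal V=\{Z;\ T\subseteq Z\},\qquad k=|A\setminus P|>d/4 .$$
Retire the supersets of $P$, placing the members of $[P,A]$ last among them, and merge $[P,A]$ into one block. Then retire the rest of $\Delta\cap\mathcal T\cap\mathcal V$. It remains to define the test of the new block.

The basis $B$ contains $|A|$ fillers. Pair each of the $k$ elements of $A\setminus P$ with a different one of them. The test first asks about the $|P|$ unpaired fillers of $B$. Then it treats the pairs one at a time. It asks about one member of a pair, and it asks about the partner only if the answer was negative. If an unpaired filler or both members of a pair are missing, it continues arbitrarily. The order of the pairs, and the member asked first, will be chosen adaptively.

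Whatever these choices are, the run still reaches its old arrival state. The earlier states are unchanged by Lemma 3.2(i). The set from which $B$ was computed, if there was one, had gap $A$, because the block was plain. That set is therefore $B$ together with one more filler. The new test does not ask about this filler, and it returns $B$.

Consider the bases consisting of $K\setminus A$, the unpaired fillers of $B$, and one member of each pair. We prove the following by induction on $i$.

> Suppose that the current basis is of this form and leads to a node $v$ of the test with $i$ untreated pairs. Suppose that in the stack, the nonbasic members of these pairs lie below all of $P$ and below all elements answered negatively on the way to $v$. Then the test can be defined below $v$ so that the run visits $2^i$ bases leading to $v$, starting with the current one. Only members of the $i$ pairs enter, and none of them violates the last of these bases.

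For $i=0$ there is nothing to prove. For $i>0$, let $g$ be the highest of the $i$ nonbasic members, and ask about $g$ at $v$. The current basis answers "no", and then "yes" for the partner. The induction hypothesis applies at the resulting node and gives $2^{i-1}$ bases. All entering constraints lie below $g$, so the stack down to $g$ is preserved.

Now $g$ is the lowest violator. It enters and replaces its partner, however the "yes" branch at $v$ is defined. The rule then chooses a new stack, in which the part above the former position of $g$ is unchanged. So the hypothesis holds at the "yes" branch, which gives another $2^{i-1}$ bases. The partner of $g$ is not asked about in this branch, so it is not a violator. This proves the claim.

By (A), the claim applies to the arrival state with $i=k$, and the rule visits $2^k$ bases in the new block.

**Several rules.** Let $N\ge2$. By (2), the lists are long enough for Lemma 4.3. That lemma supplies $\mathcal V$, the up-sets $\mathcal U_r$, and $r_\sigma$, $T_\sigma$, $h_\sigma$.

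Divide the rules into classes $C_1,\dots,C_q$ according to the pair $(r_\sigma,D_\sigma\cup T_\sigma)$. For the class $C_j$, let $P_j$ be the common set $D_\sigma\cup T_\sigma$, and let $T_j=P_j\cap Y$ be the common prefix. Number the classes so that round 1 comes first and $|P_j|$ is nonincreasing within each round. Put
$$t_j=|T_j|,\qquad \ell_j=\log\frac N{|C_j|},\qquad y_j=y+4t_j,\qquad b_j=32+\ell_j .$$

By (b), we have $\ell_j>1/2$ and $t_j\le29b+4\ell_j$. Replacing $y,b,N$ by $y_j,b_j,|C_j|$ therefore adds at most $3712-7868\,\ell_j<0$ to the left side of (2). So (2) holds for each class. We also have
$$b\le|P_j|\le y_j\le d/1000,\qquad\sum_j2^{-b_j}\le\frac12 .\tag{3}$$

We treat the classes in order. The treatment of $C_j$ produces a set $Y_j\subseteq K\setminus W$ and an up-set $\mathcal V_j$ supported on $Y_j$, with $\mu(\mathcal V_j)\le2^{-b_j}$. In particular, adding elements of $W$ to a set does not affect its membership in $\mathcal V_j$, and $\mathcal V_j$ contains no subset of $W$.

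At the beginning of round $r$, we retire the family $\mathcal R_r$ of all members of $\mathcal T\cap\mathcal U_r$ in the current free down-set. Call $Z\cap W$ the *trace* of $Z$. We order $\mathcal R_r$ so that sets with equal trace are consecutive, larger traces come first, and larger sets come first within each trace.

A class $C_j$ of round $r$ is then treated in four steps.

*Step 1: the relay.* Consider the down-set
$$\mathcal D_j=(\Delta/P_j)\ \cap\ (\overline{\mathcal U_{r-1}}/P_j)\ \cap\ \overline{\mathcal V_1\cup\dots\cup\mathcal V_{j-1}} ,$$
where $\Delta$ is the original free down-set. By (B), (c), (3) and the Harris-Kleitman inequality,
$$\mu(\mathcal D_j)\ge\tfrac14d^{-y-t_j}\ge d^{-y_j}\ge2^{-d/1000}.$$
Lemma 4.1 gives a set $Y_j\subseteq K\setminus W$ of size $m-|P_j|$ such that
$$\mu(\mathcal D_j/T)\ge\tfrac14d^{-y-t_j-|T|}\qquad\text{for all }T\subseteq Y_j.\tag{4}$$

Put $W_j=P_j\cup Y_j$. Taking $T=Y_j$ in (4) shows that $Y_j\in\mathcal D_j$. Hence $W_j$ lies in $\Delta$, and it lies outside $\mathcal U_{r-1}$ and outside every $\mathcal V_i$ with $i<j$. So it had not been retired before this round. Since $P_j\in\mathcal T\cap\mathcal U_r$, the interval $[P_j,W_j]$ is contained in $\mathcal R_r$.

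Move the members of this interval to the end of the sets of trace $P_j$ in $\mathcal R_r$. This is allowed, because a subset of a member with the same trace is again a member. Merge them into a relay.

Let $\Delta_j$ be the current free down-set. By the way sets have been retired,
$$\Delta_j\supseteq\Delta\setminus(\mathcal U_r\cup\mathcal V_1\cup\dots\cup\mathcal V_{j-1}).\tag{5}$$

*Step 2: the arrival at $\Delta_j$.* Let $\sigma\in C_j$. Every nonplain block created so far is either a relay $[P_i,W_i]$ or is contained in some $\mathcal V_i$. So the only subsets of $W$ in these blocks are the sets $P_i$. The gap of $\sigma$ on arrival at $\Delta$ is a subset of $W$ of size at least $0.29d$. By (3) it is still a plain block, and by Lemma 3.2(i) the run still passes through the old arrival state.

Delete from $H$ the constraint $h_\sigma$ and everything above it in that stack. The resulting set $G$ has gap $P_j$, and it lacks some number $p\le y$ of fillers. By Lemma 3.2(ii), the run reaches $\mathrm{basis}(G)$. The relay selects $m-p$ fillers and $p$ elements of $Y_j$. So the gap $A$ of this basis satisfies $P_j\subseteq A\subseteq W_j$ and $|A|=m-p$.

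Now $h_\sigma\in P_j$ is the lowest violator, and it enters. The set $A-h_\sigma$ meets $Y$ in $T_j-h_\sigma$, so by (c) it is not in $\mathcal U_r$. Being a subset of $W_j$, it belongs to $\Delta_j$ by (5). Its block is thus plain, and the new basis has gap $A-h_\sigma$. This is the arrival of $\sigma$ at $\Delta_j$.

The new stack contains $p+1\le y_j$ fillers. Its main constraints are the elements of
$$D'_\sigma=P_j-h_\sigma ,$$
followed by elements of $Y_j$. This is condition (A) for the class. Moreover, $|D'_\sigma|\le y_j$, and $D'_\sigma\in\mathcal T\cap\mathcal V$ by (a).

*Step 3: condition* (B). Let $T\subseteq Y_j$. The family $\mathcal U_r$ is supported on $Y$, which is disjoint from $T$ and from $D_\sigma$. So (5) gives
$$\Delta_j/(D'_\sigma\cup T)\ \supseteq\ (\mathcal D_j/T)\ \cap\ \big(\overline{\mathcal U_r}/(T_j-h_\sigma)\big).$$
By (4), (c) and the Harris-Kleitman inequality, the right side has measure at least $\frac14d^{-y-3t_j-|T|}\ge d^{-y_j-|T|}$.

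*Step 4: the recursion.* Apply the induction hypothesis to $C_j$, with the data $\Delta_j$, $\mathcal T\cap\mathcal V$, $Y_j\subseteq W_j$, $y_j$, $b_j$ and the sets $D'_\sigma$. It supplies $\mathcal V_j$, and it leaves $\Delta_j\setminus(\mathcal T\cap\mathcal V\cap\mathcal V_j)$ as the current free down-set. Every rule of $C_j$ visits more than $2^{d/4}$ bases before arriving there. This ends the treatment of $C_j$.

We must check that later changes preserve this long initial part of the run of a rule $\sigma\in C_j$. Changes within the remaining free down-set preserve it by Lemma 3.2(i). The only other changes are the relays of later classes $C_i$ of the same round, and they affect only sets of trace $P_i$ in $\mathcal R_r$.

The rule $\sigma$ visits $\mathcal R_r$ only between its arrival at $\Delta$ and the entry of $h_\sigma$. During this time all its gaps contain $P_j$. Since $|P_i|\le|P_j|$ and $P_i\ne P_j$, none of them has trace $P_i$. So Lemma 3.2(i) applies again.

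All sets retired during the construction belong to $\mathcal T\cap\mathcal V$. We finish by retiring the remaining members of $\Delta\cap\mathcal T\cap\mathcal V$. The last assertion of the lemma follows from the beginning of Step 2 and from (3). □

We now apply the lemma to the easy example of Section 3. Let $s=\lfloor10^{-7}d/\log d\rfloor$, and take any $N=2^s$ rules, with repetitions allowed. Put
$$\Delta=\mathcal T=2^K,\qquad Y=W=W_0,\qquad D_\sigma=\emptyset,\qquad y=0,\qquad b=2s .$$
Conditions (A) and (B) are immediate, and (2) holds because its left side is $8232s$. We obtain a problem on which each of the rules makes more than $2^{d/4}$ basis changes.

It remains to analyze the truly random algorithm on this problem. Couple its run with a run on the easy example, using the same random choices. By Lemma 3.2(i), the two runs agree unless the random maximal chain of subsets of $W_0$ meets one of the exceptional sets of Lemma 5.1. There are at most $2^s$ such sets. Each has a size $t$ with $2s\le t\le m/2$, and it lies on the chain with probability $1/\binom mt\le2^{-t}$. So with probability at least $1-2^{-s}$ there are exactly $m$ basis changes.

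Otherwise, stop at the basis change where the chain first meets an exceptional set. The rest of the computation consists of the call started by this change and, for each of at most $d$ pending calls, at most one more basis change and one more call. These calls use fresh random choices, so Theorem 2.1 applies to each of them. The total expectation is therefore at most
$$m+2^{-s}(d+1)(M(d)+1)\le d .$$
We have proved our main result.

**Theorem 5.2** *There is a constant $c>0$ such that the following holds for all sufficiently large $d$. For every generator with seed length at most $cd/\log d$, and more generally for every family of at most $2^{cd/\log d}$ rules, there exist a nondegenerate basis-regular LP-type problem of dimension $d$ with $2d$ constraints and an initial basis such that:*

(i) *With truly random choices, the Sharir-Welzl algorithm makes at most $d$ basis changes in expectation.*

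(ii) *With every seed of the generator, or every rule of the family, it makes more than $2^{d/4}$ basis changes.* □

## 6 Longer seeds and linear programs

A standard sampling argument, as in [New91], shows how far Theorem 5.2 could be strengthened. The generators it gives are not explicit. By a linear program we mean the problem of finding the lexicographically smallest point in a nonempty intersection of $2d$ halfspaces in $R^d$.

**Proposition 6.1** *Let $0<\varepsilon<1$ and $|H|=2d$. There is a generator with seed length $2d+2\log(1/\varepsilon)+O(\log d)$ with the following property. For every nondegenerate basis-regular LP-type problem of dimension $d$ on $H$, every initial basis and every $t$, the fraction of seeds giving more than $t$ basis changes differs from the true probability by at most $\varepsilon$.*

*If this is required only for nondegenerate linear programs, then seed length $2\log(1/\varepsilon)+O(\log d)$ suffices.*

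**Proof:** A run has at most $4^d$ states. It therefore makes at most $d4^d$ choices, each among at most $d$ constraints. Independent uniform numbers from $\{1,\dots,d!\}$, reduced modulo the number of options, simulate these choices exactly. Let the generator consist of $S$ independently sampled sequences of such numbers.

For a fixed problem, initial basis and $t$, Hoeffding's inequality bounds the probability of an error larger than $\varepsilon$ by $2\exp(-2\varepsilon^2S)$. There are at most $4^d$ initial bases and at most $4^d$ relevant values of $t$.

A problem affects the runs only through a table. For every $d$-element set $B$ and every $h\notin B$, the table records whether $B$ is a basis, whether $h$ violates it, and which constraint then leaves. There are at most $(d+2)^{d4^d}$ tables. By the union bound, $S=O(\varepsilon^{-2}4^dd\log d)$ suffices.

For a linear program, the table is determined by the signs of the subdeterminants of its $2d\times(d+1)$ coefficient matrix. These are $2^{O(d)}$ polynomials of degree at most $d+1$ in $O(d^2)$ variables. By Warren's theorem [War68], $k$ polynomials of degree at most $D$ in $v\le k$ real variables have $O(Dk/v)^v$ sign patterns. Thus there are $2^{O(d^3)}$ tables, and $S=O(\varepsilon^{-2}d^3)$ suffices. □

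Take $\varepsilon=1/4$. By Theorem 2.1 and Markov's inequality, at least half of the seeds then finish within $4M(d)$ basis changes on every problem covered by the proposition. So the seed length needed to keep the algorithm subexponential on all nondegenerate basis-regular problems with $2d$ constraints lies between $\Omega(d/\log d)$ and $2d+O(\log d)$. This holds whether one asks for half of the seeds to be fast or only for one of them.

## 7 Discussion and open problems

Our example is artificial, and Proposition 6.1 shows that this cannot be avoided. Nondegenerate linear programs need only a logarithmic seed, while the abstract framework needs an almost linear one. A proof that a short seed suffices for some concrete class of problems must therefore use more than the axioms and nondegeneracy.

The most immediate question is whether the factor $\log d$ can be removed from Theorem 5.2. It comes from the losses of $d^{-O(|T|)}$ in Lemmas 4.1 and 4.2, which accumulate over the levels of the recursion.

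The construction uses the fact that a filler can replace any main constraint, so our problems are not orientations of cubes. We do not know how long a seed is needed on acyclic unique sink orientations.

Finally, the proof depends on the part of the stack above the entering constraint being preserved. The iterative one-permutation and move-to-front variants of [Mat92] lack this property. Our problem also depends on the generator. So the theorem does not explain the particular deviations measured in [Mat92] on a fixed linear program, and an analysis of a standard generator on that example would still be of interest.
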